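# Computable margin-based generalization bounds for convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study margin bounds that can be computed in polynomial time from the training data and an oracle for weighted error minimization. For every symmetric convex class, every sample and every margin, we compute the Rademacher complexity $R$ of the ramp loss within a factor $O(\ln^2(e/R))$, provided $R\ge 1/n$. The resulting penalty nearly matches the true uniform deviation of the ramp loss under every distribution. It rests on a local contraction principle, in which only functions of empirical norm at most the margin are counted. We also compute an upper bound on the empirical fat-shattering dimension, which yields fast rates, and prove a matching oracle lower bound. If the dimension grows like $\gamma^{-p}$, $p\ge1$, then classifiers with no margin errors have error at most about $\gamma^{-p}/n$. The best bound that can be computed efficiently is, in the worst case and up to logarithms, the $p$th root of this quantity.

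**Keywords:** classification, margin-based bounds, convex hulls, contraction principle, fat-shattering dimension, oracle complexity

## 1. Introduction

A data-dependent error bound helps in model selection only if it can be evaluated. Antos, Kégl, Linder, and Lugosi (2002) bounded the probability of error by the empirical fat-shattering dimension, which is in general hard to compute. For convex hulls they gave another bound that needs only an optimization over the base class. It depends much worse on the margin. They attributed the loss to computational feasibility and asked for the optimal dependence. In this paper we show that the loss can be avoided, up to logarithms, for bounds based on the ramp loss. We also find the loss that cannot be avoided for bounds with fast rates.

Let $(X,Y)$ take values in $\mathcal X\times\{-1,1\}$, and let $(X_i,Y_i)$, $i\le n$, be independent copies. Throughout, $\mathcal F$ is a convex class of functions $\mathcal X\to[-1,1]$ with $\mathcal F=-\mathcal F$, satisfying the usual measurability conditions, and $0<\gamma\le1$. The main example is the convex hull of $\mathcal H\cup-\mathcal H$ for a base class $\mathcal H$. Put

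$$L(f)=\mathbf P\{\operatorname{sgn}f(X)\ne Y\},\qquad \widehat L_n^\gamma(f)=\frac1n\sum_{i=1}^nI_{\{Y_if(X_i)<\gamma\}}.$$

The letters $c,C,C'$ denote positive universal constants whose values may change.

A set $S$ of indices is $t$-shattered if there are levels $r_i$ such that, for each $b\in\{-1,1\}^S$, some $f\in\mathcal F$ has $b_i(f(X_i)-r_i)\ge t$ on $S$. Let $\mathrm{fat}_n(t)$ be the largest size of such a set. By Theorems 1 and 2 of Antos et al., with probability at least $1-\delta$ all $f\in\mathcal F$ satisfy

$$L(f)\le\min\big\{\widehat L_n^\gamma(f)+C\sqrt{\epsilon_n},\ 2\widehat L_n^\gamma(f)+C\epsilon_n\big\},\qquad \epsilon_n=\frac{\mathrm{fat}_n(\gamma/8)+\ln(2/\delta)}{n}\ln^2(en).\tag{1}$$

A second approach (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002) uses the ramp loss $\phi_\gamma(t)=\min\{1,\max\{0,1-t/\gamma\}\}$. With independent random signs $\sigma_i$, let

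$$R_n(\gamma)=\frac1n\mathbf E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_i\phi_\gamma(Y_if(X_i)).$$

With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy

$$L(f)\le\widehat L_n^\gamma(f)+2R_n(\gamma)+3\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{2}$$

Let $\Delta_n(\gamma)$ be the supremum over $\mathcal F$ of the absolute difference between the expected and empirical ramp losses. Symmetrization and its converse give, for every distribution,

$$\tfrac14\mathbf E\Delta_n(\gamma)\le\mathbf ER_n(\gamma)\le2\mathbf E\Delta_n(\gamma)+n^{-1/2}.\tag{3}$$

The maximization defining $R_n(\gamma)$ is not a convex problem. The contraction principle bounds $R_n(\gamma)$ by $1/\gamma$ times the Rademacher complexity of $\mathcal F$, and this step loses the correct dependence on $\gamma$.

Our algorithms access $\mathcal F$ through an *oracle* which, given points $x_i$ and real weights $\theta_i$, returns $\sup_{f\in\mathcal F}\sum_i\theta_if(x_i)$. For a convex hull of classifiers this is weighted error minimization over the base class and its negative. A randomized algorithm is *efficient* if its number of operations and oracle calls is polynomial in $n$, $1/\gamma$ and $\ln(1/\delta)$.

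Recent work gives sharp worst-case bounds for voting classifiers (Larsen and Schalburg, 2025; Høgsgaard, 2026) and for classes of given fat-shattering dimension (Alon et al., 2026). These bounds do not adapt to the sample. Koltchinskii and Panchenko (2002) improve the dependence on $\gamma$ under entropy assumptions. Local complexities were developed by Bousquet, Koltchinskii, and Panchenko (2002) and Bartlett, Bousquet, and Mendelson (2005). The work closest to our Section 2 is that of Sabato, Srebro, and Tishby (2013). For linear classifiers in a Euclidean ball, they bound $\mathbf ER_n(\gamma)$ by a margin-adapted dimension, with an extra logarithm. They also prove matching sample complexity lower bounds for sub-Gaussian product distributions. Our estimates are two-sided for all symmetric convex classes and all samples.

Section 2 presents the results on the ramp loss, and Section 3 those on the fat-shattering dimension. Section 4 gives examples. All proofs are in Section 5.

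## 2. Bounding by local Gaussian complexities

Let $|\cdot|$ be the Euclidean norm, $B$ its unit ball, and $g$ a standard Gaussian vector. The Gaussian width of $A\subset\mathbb R^n$ is $w(A)=\mathbf E\sup_{x\in A}\langle g,x\rangle$. A *body* is a nonempty, compact, convex set $K$ with $K=-K$; its interior may be empty. Its projection onto the coordinates in $S$ is denoted by $K_S$.

**Theorem 1** *Let $K\subset\mathbb R^n$ be a body. Let $\psi(x)=(\psi_1(x_1),\dots,\psi_n(x_n))$, where each $\psi_i:\mathbb R\to[-1,1]$ is monotone and 1-Lipschitz. Then*

$$w(\psi(K))\le C\,w(K\cap\sqrt nB).$$

The classical contraction principle has $w(K)$ on the right. A routine covering argument gives the local width, but multiplied by a factor that grows with the diameter of $K$. Theorem 1 has no such factor.

For a nonempty $S\subset\{1,\dots,n\}$, define

$$G_S(\gamma)=\frac1{n\gamma}\mathbf E_g\sup\Big\{\sum_{i\in S}g_if(X_i):\ f\in\mathcal F,\ \frac1{|S|}\sum_{i\in S}f(X_i)^2\le\gamma^2\Big\}.$$

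Rademacher averages are subadditive over blocks of indices and are at most $\sqrt{\pi/2}$ times Gaussian averages. Hence Theorem 1, with $\psi_i(t)=\phi_1(Y_it)$, gives $R_n(\gamma)\le C\sum_jG_{S_j}(\gamma)$ for every partition $(S_j)$ of the sample. Our main result is that some partition nearly reverses this inequality, and that it can be found.

**Theorem 2** *There is an efficient algorithm which, for every $\mathcal F$, every sample and every $\gamma$, returns a partition $(S_j)$ and a number $\widehat R$ such that, with probability at least $1-\delta$,*

$$R_n(\gamma)\le C\sum_jG_{S_j}(\gamma)\le\widehat R\le C'\,\overline R\,\ln^2\frac e{\overline R},\qquad\text{where }\overline R=\max\{R_n(\gamma),1/n\}.$$

Thus $\widehat R$ may replace $R_n(\gamma)$ in (2), at the cost of doubling the failure probability. By (3), no penalty that controls the uniform deviation of the ramp loss can be smaller on average, for any distribution, except by the squared logarithm and a term of order $n^{-1/2}$. The approximation factor depends on $n$, $\gamma$ and $\mathcal F$ only through $\overline R$.

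**Remark.** For a convex class that is not symmetric, the upper bound on $R_n(\gamma)$ holds with $G_S$ computed for $\mathcal F-\mathcal F$, because a translation can be absorbed in $\psi$. Our proof of the converse uses symmetry.

## 3. Computing with the empirical fat-shattering dimension

When $\widehat L_n^\gamma(f)$ is small, (1) can be much better than (2). To use it we need an upper bound on $\mathrm{fat}_n$. Define

$$d_n^*(\gamma)=\sup_{0<t\le\gamma}\frac t\gamma\,\mathrm{fat}_n(t)\ \ge\ \mathrm{fat}_n(\gamma).$$

**Theorem 3** *There is an efficient algorithm which, for every $\mathcal F$, every sample and every $\gamma$, returns $\widehat d(\gamma)$ such that, with probability at least $1-\delta$,*

$$d_n^*(\gamma)\le\widehat d(\gamma)\le C\big(1+d_n^*(\gamma)\big)\ln^{9/2}(en/\gamma).$$

**Remark.** Alon et al. (2021) relate shattering by convex hulls to discrepancy. Dadush et al. (2018) approximate hereditary discrepancy in any norm within polylogarithmic factors, by optimizing over correlated Gaussian vectors, an idea we also use. Their quantity corresponds to the supremum of $t\,\mathrm{fat}_n(t)$ over *all* scales. Theorem 3 removes the scales above $\gamma$. For a $d$-dimensional cube this gives $d$ in place of $d/\gamma$.

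Suppose that $\mathrm{fat}_n(t)\le t^{-p}$ for all $t$, where $p\ge1$. Since also $\mathrm{fat}_n(t)\le n$, we have $d_n^*(\gamma)\le n^{1-1/p}/\gamma$. For classifiers with no margin errors, and ignoring logarithms, (1) gives the bound $\gamma^{-p}/n$. With $\widehat d(\gamma/8)$ in place of $\mathrm{fat}_n(\gamma/8)$ it gives $(\gamma^{-p}/n)^{1/p}$. This loss is necessary.

Call an algorithm *valid* if, for every $\mathcal F$, every oracle for it and every distribution, its output $\widehat\epsilon$ satisfies

$$\mathbf P\big\{L(f)\le\widehat\epsilon\text{ for all }f\in\mathcal F\text{ with }\widehat L_n^\gamma(f)=0\big\}\ge0.9.$$

**Theorem 4** *Let $p\ge1$ and $n^{-1/p}\le\gamma\le1/48$. There are a distribution and a symmetric convex class, with $\mathrm{fat}_n(t)\le t^{-p}$ for all samples and all $t$, on which every valid algorithm making at most $2^{1/(4\gamma)}/10$ oracle calls satisfies*

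$$\mathbf P\Big\{\widehat\epsilon\ge\frac1{192}\Big(\frac{\gamma^{-p}}n\Big)^{1/p}\Big\}\ge0.3.$$

*This holds even if the oracle also returns a maximizer.*

The theorem covers all efficient algorithms once $\gamma=o(1/\ln n)$. For $p>2$ it also rules out the square-root bound in (1). In particular, Theorem 2 cannot hold with $\sup_f(L(f)-\widehat L_n^\gamma(f))$ as its target. The theorem concerns oracle algorithms and penalties that are uniform over the class. It does not restrict bounds that use a known structure of $\mathcal F$ or of the learning rule.

## 4. Examples

Write $G(\gamma)$ for $G_S(\gamma)$ when $S$ is the whole sample.

### 4.1 Example 1: convex hulls of intervals

This is the example behind the question of Antos et al., whose computable bound is of order $1/(\gamma\sqrt n)$ here. Functions in the symmetric convex hull of indicators of intervals have total variation at most 2. Their empirical $L_2$ entropy at radius $\epsilon$ is therefore at most $C/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5), and Dudley's integral gives $G(\gamma)\le C/\sqrt{\gamma n}$. Also $\mathrm{fat}_n(t)\le1+1/t$, so $d_n^*(\gamma)\le2/\gamma$. Up to logarithms, our algorithms recover the rates $1/\sqrt{\gamma n}$ and $1/(\gamma n)$ from oracle calls alone.

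### 4.2 Example 2: kernel classifiers

Let $\mathcal F$ be the unit ball of a reproducing kernel Hilbert space with kernel bounded by 1. Let $n\lambda_j$ be the eigenvalues of the Gram matrix. The vectors $(f(X_i)/\gamma)_{i\le n}$ form an ellipsoid with semiaxes $\sqrt{n\lambda_j}/\gamma$, so

$$R_n(\gamma)\le C\sqrt{\frac1n\sum_j\min\{1,\lambda_j/\gamma^2\}}.$$

This removes the logarithm from the Rademacher bound of Sabato et al. (2013).

### 4.3 Example 3: the need for a partition

Let $\mathcal F$ take arbitrary values in $[-1,1]$ on $m$ sample points and vanish elsewhere, and let $\gamma\le n^{-1/2}$. Then $R_n(\gamma)=m/(2n)$, while $G(\gamma)$ is of order $\sqrt{m/n}$. Putting the $m$ points in a block of their own gives the correct order.

## 5. Proofs

The proofs of Theorems 1–3 tilt the Gaussian measure by the support function $h_K(\theta)=\max_{x\in K}\langle\theta,x\rangle$. The resulting loss of covariance plays the role that the leverage matrix plays in linear regression. Each theorem comes from a different linear change of variables that normalizes this matrix.

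Let $K^\circ=\{h_K\le1\}$, and let $N(A,A')$ be the number of translates of $A'$ needed to cover $A$. A body containing a vector of length $r$ has width at least $r\sqrt{2/\pi}$. Therefore

$$w(K\cap rB)\le r/2\quad\text{implies}\quad K\subset rB.\tag{4}$$

Besides Gaussian concentration and the inequalities of Anderson and Sudakov–Fernique, we use the following results.

**(F1)** Let $\xi$ have density proportional to $e^{-h(x)-|x|^2/2}$, with $h$ even and convex. Then $\mathbf Eu(\xi)\le\mathbf Eu(g)$ for convex $u$ (Hargé, 2004), and $\operatorname{Var}u(\xi)\le\mathbf E|\nabla u(\xi)|^2$ for smooth $u$ (Brascamp and Lieb, 1976).

**(F2)** Let $\zeta$ be isotropic and log-concave, with $\operatorname{Var}u(\zeta)\le2\mathbf E|\nabla u(\zeta)|^2$ for smooth $u$, and let $\zeta'$ be an independent copy. Then the differential entropies satisfy $\operatorname{Ent}((\zeta+\zeta')/\sqrt2)-\operatorname{Ent}\zeta\ge(\operatorname{Ent}g-\operatorname{Ent}\zeta)/12$ (Ball and Nguyen, 2012, Theorem 1).

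**(F3)** For every body $K$ and integer $m\ge1$, some subspace $E$ of codimension at most $m$ has $K\cap E\subset Cm^{-1/2}w(K)B$ (Pajor and Tomczak-Jaegermann, 1986).

**(F4)** Every body satisfies $\ln N(K,CB)\le C\ln N(B,K^\circ)$ (Artstein, Milman, and Szarek, 2004, applied in the span of $K$).

**(F5)** For bounded $A$, the width $w(A)$ equals, up to universal factors, the infimum of $\sup_{x\in A}\sum_{j\ge0}2^{j/2}\operatorname{dist}(x,A_j)$ over sets $A_j\subset\mathbb R^n$ with $|A_0|=1$ and $|A_j|\le2^{2^j}$ (Talagrand, 2014).

**(F6)** A subset of $[-1,1]^n$ of pseudo-dimension $m$ has an $\epsilon\sqrt n$-net of size at most $(C/\epsilon)^{Cm}$, for $0<\epsilon\le1$ (Haussler, 1995).

**(F7)** For every probability measure $\mu$ on the sample and $0<\epsilon<1$, the class $\mathcal F$ has an $\epsilon$-net in $L_2(\mu)$ of size at most $(2/\epsilon)^{C\,\mathrm{fat}_n(c\epsilon)}$ (Mendelson and Vershynin, 2003).

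For a body $K$, let $\xi$ have density proportional to $e^{-h_K(x)-|x|^2/2}$, and put

$$\Phi(K)=-\ln\mathbf Ee^{-h_K(g)},\qquad\Lambda(K)=I-\mathbf E\xi\xi^\top,\qquad k(K)=\operatorname{tr}\Lambda(K),$$

$$V(K)=\mathbf E\max_{x\in K}\big(2\langle g,x\rangle-|x|^2\big).$$

The last quantity is an offset complexity in the sense of Liang, Rakhlin, and Sridharan (2015). Jensen's inequality gives $0\le\Phi(K)\le w(K)$, and (F1) gives $0\preceq\Lambda(K)\preceq I$.

**Lemma 5** *Let $K$ be a body.*

*(a) There is a coupling of $g$ and $\xi$ with $y=g-\xi\in K$. The matrix $M=\mathbf Eyg^\top$ satisfies*

$$M+M^\top=\Lambda(K)+\mathbf Eyy^\top.\tag{5}$$

*(b) $k(K)\le V(K)\le3k(K)$.*

*(c) $\Phi(K)-\Phi(tK)\le3k(K)\ln(1/t)$ for $0<t\le1$.*

*(d) If $w_r=w(K\cap rB)$, then $2w_r-r^2\le V(K)\le2w_r+3w_r^2/r^2$.*

**Proof.** (a) We use the synchronous coupling of Langevin diffusions, as in Khudiakova, Maas, and Pedrotti (2025). Let $h$ be a mollification of $h_K$. It is convex and smooth, and $\nabla h\in K$. With one Brownian motion $\beta_t$, solve

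$$dg_t=-g_t\,dt+\sqrt2\,d\beta_t,\qquad d\xi_t=-(\xi_t+\nabla h(\xi_t))\,dt+\sqrt2\,d\beta_t,\qquad g_0=\xi_0=0.$$

Then $g_t-\xi_t=\int_0^te^{s-t}\nabla h(\xi_s)\,ds\in K$. Each process converges in law to its stationary distribution. Let $t\to\infty$ and then $h\to h_K$, along subsequences on which the joint laws converge. Since $K$ is closed, the limit is the required coupling. Expanding $\mathbf E(g-y)(g-y)^\top$ gives (5).

(b) The trace of (5) gives $k(K)=\mathbf E(2\langle g,y\rangle-|y|^2)\le V(K)$. Integration by parts gives $\mathbf E\langle\xi,\xi+\nabla h_K(\xi)\rangle=n$, so $\mathbf Eh_K(\xi)=k(K)$ by homogeneity. By (F1),

$$V(K)=n-\mathbf E\operatorname{dist}(g,K)^2\le n-\mathbf E\operatorname{dist}(\xi,K)^2\le n-\mathbf E|\xi|^2+2\mathbf Eh_K(\xi)=3k(K).$$

(c) The identity $\mathbf Eh_K(\xi)=k(K)$, applied to $tK$, shows that $\frac d{dt}\Phi(tK)=k(tK)/t$. For $t\le1$ we have $k(tK)\le V(tK)\le V(K)\le3k(K)$.

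(d) For the first inequality, restrict the maximum to $K\cap rB$. For the second, let $H=h_{K\cap rB}(g)$. Each $x\in K$ has $\langle g,x\rangle\le H\max\{1,|x|/r\}$, so $2\langle g,x\rangle-|x|^2\le2H+H^2/r^2$. The variance of $H$ is at most the squared radius of $K\cap rB$, hence at most $\pi w_r^2/2$. Thus $\mathbf EH^2\le3w_r^2$. □

**Lemma 6** *If the matrix $T$ has operator norm at most 1, then $V(TK)\le CV(K)$.*

**Proof.** Let $r^2=V(K)$ and $v=w(TK\cap rB)$; we may assume both are positive. By Lemma 5(d), $w(K\cap rB)\le r^2$, and it suffices to prove $v\le Cr^2$. If $r\le1/2$, then (4) gives $v\le w(TK)\le w(K)\le r^2$.

Let $r>1/2$. By (F3), some subspace $E$ of codimension at most $m\le Cr^2$ has $K\cap rB\cap E\subset(r/2)B$. By convexity $K\cap E\subset rB$, so $w(T(K\cap E))\le r^2$. Let $K'=\{x\in K:|Tx|\le r\}$, and write $\|\cdot\|$ for the seminorm $h_{K'}$. Then $\mathbf E\|T^\top g\|=v$, and the minimax theorem gives

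$$h_{K'\cap E}(T^\top g)=\inf_{u\in E^\perp}\|T^\top g+u\|.\tag{6}$$

Take a $v/2$-net, in this seminorm, of $\{u\in E^\perp:\|u\|\le8v\}$, with at most $33^m$ points. For fixed $u$, the function $\|T^\top g+u\|$ is $r$-Lipschitz in $g$, and its mean is at least $v$ by symmetry. So with probability at least $3/4$ it is at least $v-Cr^2$ at all net points.

Also $\|T^\top g\|\le4v$ with probability at least $3/4$, and then $\|T^\top g+u\|\ge4v$ whenever $\|u\|>8v$. Thus (6) is at least $v/2-Cr^2$ with probability at least $1/2$. It is nonnegative and has mean at most $r^2$, so $v\le Cr^2$. □

The next lemma uses the linearization behind Pisier's bound on the $K$-convexity constant (see Pisier, 1989).

**Lemma 7** *Let $M$ be as in Lemma 5. For every integer $\ell\ge1$ there is a random vector $\eta=\eta(g)$ with $Mg+\eta\in2\ell K$ and $(\mathbf E\eta_i^2)^{1/2}\le2\ell2^{-\ell}$ for all $i$.*

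**Proof.** Let $\sum_jy^{(j)}$ be the Hermite expansion of $\bar y(g)=\mathbf E[y\mid g]\in K$. Its linear part is $y^{(1)}=Mg$. For $|t|\le1$, the sum $\sum_jt^jy^{(j)}$ equals $\mathbf E_{g'}\bar y(tg+\sqrt{1-t^2}g')$, so it lies in $K$.

Bernstein's inequality gives $|q'(0)|\le2\ell\max_{|t|\le1/2}|q(t)|$ for polynomials $q$ of degree at most $\ell$. By the Hahn–Banach theorem, some signed measure $\nu$ on $[-1/2,1/2]$ of total variation at most $2\ell$ has $\int q\,d\nu=q'(0)$ for these polynomials. Integration against $\nu$ gives

$$Mg+\sum_{j>\ell}c_jy^{(j)}\in2\ell K,\qquad|c_j|\le\ell2^{-\ell}.$$

The claim follows from orthogonality and $\mathbf Ey_i^2\le2\mathbf Eg_i^2+2\mathbf E\xi_i^2\le4$. □

Finally, for $Q\succ0$ let

$$\varphi_K(Q)=\Phi(Q^{-1/2}K)=\text{const}-\tfrac12\ln\det Q-\ln\int e^{-h_K(z)-z^\top Qz/2}\,dz.$$

The last term, with its sign, is concave in $Q$. Differentiation gives, for symmetric $H$,

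$$\nabla\varphi_K(Q)=-\tfrac12Q^{-1/2}\Lambda(Q^{-1/2}K)Q^{-1/2},\qquad\nabla^2\varphi_K(Q)[H,H]\le\tfrac12\operatorname{tr}\big((Q^{-1}H)^2\big).\tag{7}$$

### Proof of Theorem 1

**Step 1** *If $\Lambda(K)\preceq I/2$, then $\Phi(K)\le Ck(K)$.*

**Proof.** By the Gibbs variational formula, $\Phi(K)$ is the minimum of $\mathbf Eh_K(\zeta)+\mathrm{KL}(\zeta\|g)$ over random vectors $\zeta$, and the minimum is attained at $\xi$. Let $\Sigma=I-\Lambda(K)\succeq I/2$ and $\kappa=\operatorname{Ent}(\Sigma^{1/2}g)-\operatorname{Ent}\xi$.

By (F1), we may apply (F2) to $\Sigma^{-1/2}\xi$. The vector $\zeta=(\xi+\xi')/\sqrt2$ has the same covariance as $\xi$, so $\mathrm{KL}(\zeta\|g)\le\mathrm{KL}(\xi\|g)-\kappa/12$. By convexity, $\mathbf Eh_{K/\sqrt2}(\zeta)\le\mathbf Eh_K(\xi)$. Hence $\Phi(K/\sqrt2)\le\Phi(K)-\kappa/12$, and Lemma 5(c) gives $\kappa\le Ck(K)$. If $\lambda_i\in[0,1/2]$ are the eigenvalues of $\Lambda(K)$, then

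$$\Phi(K)=k(K)+\kappa+\tfrac12\sum_i\big(-\lambda_i-\ln(1-\lambda_i)\big)\le Ck(K).$$

**Step 2** *If $\Phi(K)\le d$ and $d\ge1$, then $\ln N(K,C\sqrt dB)\le Cd$.*

**Proof.** This is the link between small balls and entropy of Kuelbs and Li (1993); see Mourtada (2026) for two-sided versions. The set $A=2dK^\circ$ has Gaussian measure at least $e^{-d}-e^{-2d}\ge e^{-2d}$. Since $A$ is symmetric, translation by $v$ multiplies its measure by at least $e^{-|v|^2/2}$. So at most $e^{3d}$ translates of $A$ with centers in $\sqrt dB$ can be pairwise disjoint. Thus $N(\sqrt dB,2A)\le e^{3d}$. Now apply (F4) to $K/(4\sqrt d)$.

**Step 3** *If $V(K)\le d$ and $d\ge1$, then $K\subset E+\mathcal N+Z$, where $E$ is a subspace, $\mathcal N$ is finite, $Z$ is a body, and $\dim E$, $\ln|\mathcal N|$ and $w(Z)$ are at most $Cd$.*

**Proof.** We use a constrained variant of the position of Bobkov (2011). Let $Q$ minimize $\varphi_K(Q)+\frac14\ln\det Q$ over $Q\succeq I$. The minimum exists since $\varphi_K\ge0$. Put $T=Q^{-1/2}$ and $\Lambda=\Lambda(TK)$. By (7), the gradient at $Q$ is $J=\frac12T(I/2-\Lambda)T$. Optimality gives $J\succeq0$ and $\operatorname{tr}J(Q-I)=0$. Consequently

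$$\Lambda\preceq I/2,\qquad(I/2-\Lambda)(I-T^2)=0.$$

Let $E$ be the common range of $I-T$ and $I-T^2$. On $E$ the matrix $\Lambda$ acts as $I/2$, so Lemmas 5(b) and 6 give $\dim E\le2k(TK)\le Cd$.

By Steps 1 and 2, $TK$ has an $r$-net $\mathcal N\subset TK$ of size at most $e^{Cd}$, where $r=C\sqrt d$. Hence $TK\subset\mathcal N+Z$ with $Z=2TK\cap rB$. Lemma 5(d) gives $w(Z)\le V(TK)+r^2/4\le Cd$. It remains to write $x=(I-T)x+Tx$.

**Step 4** *Let $v=w(K\cap\sqrt nB)$. Then $w(\psi(K))\le Cv$.*

**Proof.** If $v\le\sqrt n/2$, this follows from (4) and the Sudakov–Fernique inequality. Otherwise let $d=4v^2/n\ge1$ and $a=\sqrt{d/n}$. Then $w(aK\cap\sqrt dB)=d/2$, so $V(aK)\le2d$. Applying Step 3 to $aK$ and rescaling, we get

$$K\subset E+\mathcal N+Z,\qquad\dim E\le Cd,\quad\ln|\mathcal N|\le Cd,\quad w(Z)\le Cv.$$

Choose sets $Z_j$ for $Z$ as in (F5). Choose $j_0$ with $C_1d\le2^{j_0}<2C_1d$, where $C_1$ is a large constant. Since each $\psi_i$ is monotone, every set $\psi(E+u)$ has pseudo-dimension at most $\dim E$. For $j\ge j_0$, let $A_{j+1}$ be the union, over $u\in\mathcal N+Z_j$, of the $2^{j_0-j}\sqrt n$-nets of $\psi(E+u)$ given by (F6). Then

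$$\log_2|A_{j+1}|\le2^j+Cd(1+j-j_0)\le2^{j+1}.$$

Put $A_j=\{0\}$ for $j\le j_0$. If $x\in E+\mathcal N+z$ with $z\in Z$, then $|\psi(x)|\le\sqrt n$, and for $j\ge j_0$,

$$\operatorname{dist}(\psi(x),A_{j+1})\le\operatorname{dist}(z,Z_j)+2^{j_0-j}\sqrt n.$$

By (F5), $w(\psi(K))\le C2^{j_0/2}\sqrt n+Cw(Z)\le Cv$. □

### Proof of Theorem 2

Here and in the next proof, $K$ is the closure of $\{(f(X_i)/\gamma)_{i\le n}:f\in\mathcal F\}$. Thus $nG_S(\gamma)=w(K_S\cap\sqrt{|S|}B)$.

If $T$ has operator norm at most 1, then $h_{TK}$ is $\sqrt n/\gamma$-Lipschitz and can be evaluated by one oracle call. The tilted distribution is log-concave with mode 0, so it can be sampled in polynomial time to any inverse polynomial accuracy in total variation (Lovász and Vempala, 2007). Its coordinates have fourth moments at most 3, by (F1). Medians of sample means therefore estimate $\Lambda(TK)$ efficiently to any inverse polynomial accuracy. The same holds for coordinate projections of $K$. Both algorithms are stopped after a polynomial number of such estimates, so we may assume that all estimates are accurate.

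Let $\tau(t)=\max\{-1,\min\{1,t\}\}$, and for a body $A$ let $W(A)=\mathbf E\max_{x\in A}\sum_i\sigma_i\tau(x_i)$. By Jensen's inequality, deleting coordinates does not increase $W$. Since $\tau(t)=\phi_1(-t)-\phi_1(t)$ is odd and $\mathcal F$ is symmetric,

$$W(K_S)\le W(K)\le2nR_n(\gamma)\quad\text{for every }S.\tag{8}$$

**Step 1** *Let $A$ be a body, let $0<a\le1$, and let $T$ be diagonal with entries in $(0,a]$. At most $CW(A)\ln(e/a)/a$ indices satisfy $\Lambda(TA)_{ii}\ge a^2/2$.*

**Proof.** Let $J$ be the set of these indices. Take $y$, $M$ and $\eta$ from Lemmas 5 and 7 for the body $TA$. Put $z=Mg$, $b_i=2\ell T_{ii}\le2\ell a$ and $\sigma_i=\operatorname{sgn}g_i$. The vector with coordinates $(z_i+\eta_i)/b_i$ lies in $A$, so

$$W(A)\ge\sum_{i\in J}\mathbf E\,\sigma_i\tau\big((z_i+\eta_i)/b_i\big).\tag{9}$$

Fix $i\in J$ and let $s^2=\mathbf Ez_i^2$. By (5) and Bessel's inequality,

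$$s^2\le\mathbf Ey_i^2\le2M_{ii},\qquad s\ge M_{ii}\ge a^2/4.$$

The correlation of $g_i$ and $z_i$ is therefore $\rho=M_{ii}/s\ge a/3$. These variables are jointly Gaussian. Hence $\mathbf E[\sigma_i\mid z_i]$ has the sign of $z_i$, and its absolute value is at least $c\rho$ when $|z_i|\ge s$. It follows that

$$\mathbf E\,\sigma_i\tau(z_i/b_i)\ge c\rho\min\Big\{1,\frac s{2\ell a}\Big\}=c\min\Big\{\rho,\frac{M_{ii}}{2\ell a}\Big\}\ge\frac{ca}{8\ell}.\tag{10}$$

Next, $|\tau(ut)-\tau(t)|\le2\min\{1,|u-1|\}$ for all real $u$ and $t$. For $u\ge0$ this follows from concavity of $\tau$ on $[0,\infty)$, and for $u<0$ it is trivial. Take $u=1+\eta_i/z_i$. Then the $i$th term of (9) differs from the left side of (10) by at most

$$2\mathbf P\{|z_i|\le2^{-\ell/2}\}+2\cdot2^{\ell/2}\mathbf E|\eta_i|\le12\ell2^{-\ell/2}/a^2.$$

For $\ell=\lceil C\ln(e/a)\rceil$ this is at most half the right side of (10). So each term of (9) is at least $ca/\ln(e/a)$.

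**Step 2** *Let $A=K_U$ and $1/(2n)\le a\le1$. One can efficiently find a diagonal $T$ with entries in $(0,a]$ such that $\Lambda(TA)_{ii}\le2a^2$ for all $i$, and $\Lambda(TA)_{ii}\ge a^2/2$ whenever $T_{ii}<a$. For $a=1$ the result is $T=I$.*

**Proof.** This is an analogue, for bodies, of the scaling of Forster (2002). For $u\in[0,\infty)^U$ put

$$Q=\operatorname{diag}(e^{u_i}),\qquad T=aQ^{-1/2},\qquad\Psi(u)=2\varphi_{aA}(Q)+a^2\sum_iu_i.$$

By (7), $\partial_i\Psi=a^2-\Lambda(TA)_{ii}$ and $\partial_i^2\Psi\le1$.

Start at $u=0$ and estimate the diagonal of $\Lambda(TA)$ within $a^2/8$. If the $i$th estimate exceeds $11a^2/8$, increase $u_i$ by $a^2/4$. If it is below $5a^2/8$ and $u_i>0$, decrease $u_i$ by $a^2/4$. Make one such move and repeat.

Every move lowers $\Psi$ by at least $a^4/32$. Since $\Psi\ge0$ and $\Psi(0)\le2w(A)\le2n/\gamma$, there are at most $64n/(\gamma a^4)$ moves. When no move is available, $T$ has the stated properties. If $a=1$, no move is made, because $\Lambda\preceq I$.

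**Step 3** *Repeated use of Step 2 gives the required partition.*

**Proof.** Let $U$ be the set of indices not yet assigned to a block, and let $m=|U|$. Try the values $a=2^{-\lceil\log_2m\rceil},\dots,1/2,1$ in increasing order. For each, run Step 2 and put $S=\{i\in U:T_{ii}=a\}$. At the first value with $|S|\ge m/2$, make $S$ a block and assign it the cost $am$. Continue until no index remains.

The body $aK_S$ is a coordinate projection of $TK_U$. Lemmas 6 and 5(b) give $V(aK_S)\le Ca^2m$. Lemma 5(d), with $r=a\sqrt m$, then gives

$$nG_S(\gamma)\le w(K_S\cap\sqrt mB)\le Cam.$$

Let $\widehat R$ be the total cost times $C/n$. For a suitable $C$, the first two inequalities of the theorem follow.

It remains to bound the costs. If the first value of $a$ was accepted, then $am\le1\le n\overline R$. Otherwise $a/2$ was rejected, so more than $m/2$ indices were scaled down in that run. Step 1 and (8) give $am\le Cn\overline R\ln(e/a)$. If $a<\overline R$, we also have $am\le n\overline R$. In all cases,

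$$am\le Cn\overline R\ln(e/\overline R).$$

The $j$th block also costs at most $2^{1-j}n$. Use the displayed bound for the first $\lceil\log_2(2/\overline R)\rceil$ blocks and the geometric bound for the rest. The total cost is at most $Cn\overline R\ln^2(e/\overline R)$. □

### Proof of Theorem 3

Write $\varphi=\varphi_K$, $d^*=d_n^*(\gamma)$ and $b=\ln(en/\gamma)$. Let

$$\mathcal Q=\{I+A:\ A\succeq0,\ A_{ii}\le1\text{ for all }i\},\qquad\Gamma=-2\nabla\varphi(Q)\succeq0.$$

**Step 1** *Every $Q\in\mathcal Q$ satisfies $d^*\le4\varphi(Q)$.*

**Proof.** Let $S$ be $s\gamma$-shattered, where $s\le1$. Half the difference of two functions realizing opposite sign patterns belongs to $\mathcal F$. Hence $h_K(\theta)\ge s\|\theta\|_1$ for all $\theta$ supported on $S$.

Given its coordinates outside $S$, the vector $Q^{-1/2}g$ is a translate of a centered Gaussian vector $\zeta\in\mathbb R^S$ with inverse covariance $(Q_{ij})_{i,j\in S}$. By Anderson's inequality,

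$$\varphi(Q)\ge-\ln\mathbf Ee^{-s\|\zeta\|_1}=\int_0^s\sum_{i\in S}\mathbf E_t|\zeta_i|\,dt,$$

where $\mathbf E_t$ refers to the law of $\zeta$ tilted by $e^{-t\|\zeta\|_1}$. Under this law, the density $q$ of $\zeta_i$ given the other coordinates is proportional to $e^{-t|z|-Q_{ii}(z-z_0)^2/2}$ for some $z_0$. Since $t\le1$ and $Q_{ii}\le2$, for $u\ge0$ we have

$$q(z+u)+q(z-u)\ge2\sqrt{q(z+u)q(z-u)}\ge2q(z)e^{-u-u^2}.$$

As $\int_0^\infty e^{-u-u^2}du>1/2$, integration gives $q\le1$. Thus $\mathbf E_t|\zeta_i|\ge1/4$, and $\varphi(Q)\ge s|S|/4$.

**Step 2** *One can efficiently find $Q\in\mathcal Q$ with $\operatorname{tr}\Gamma(Q'-Q)\le1$ for all $Q'\in\mathcal Q$.*

**Proof.** We use the Frank–Wolfe method, starting from $Q=I$. The Hilbert–Schmidt diameter of $\mathcal Q$ is at most $2n$. Estimate $\Gamma$ within $1/(20n)$ in that norm. By semidefinite programming, find $Q'\in\mathcal Q$ maximizing the estimate of $\operatorname{tr}\Gamma(Q'-Q)$ within $0.1$.

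If the value found is at most $1/2$, stop; the true maximum is then at most $0.7$. Otherwise the true value at $Q'$ is at least $0.4$, and we move to $Q+(Q'-Q)/(10n^2)$. By (7), this lowers $\varphi$ by at least $1/(100n^2)$. Since $\varphi\ge0$ and $\varphi(I)\le n/\gamma$, the number of moves is polynomial.

**Step 3** *For this $Q$, let $K'=Q^{-1/2}K$ and $k=k(K')$. Then $k\le\max\{1,Cb^{7/2}d^*\}$.*

**Proof.** Assume $k\ge1$. Since $\operatorname{tr}\Gamma Q=k$, Step 2 gives $\operatorname{tr}\Gamma A\le2k$ whenever $I+A\in\mathcal Q$. By semidefinite duality, $\Gamma\preceq2k\operatorname{diag}(\mu)$ for some probability vector $\mu$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda(K')$. Since $\sum_{j\le n}1/j\le b$, some $j$ satisfies $k/b\le j\lambda_j\le k$. Write $\lambda=\lambda_j$, and let $\Pi$ be the projection onto the first $j$ eigenvectors. For every $x$,

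$$\lambda|\Pi Q^{-1/2}x|^2\le x^\top\Gamma x\le2k\sum_i\mu_ix_i^2.\tag{11}$$

Take $M$ and $\eta$ from Lemmas 5 and 7 for $K'$. For unit vectors $u$ in the range of $\Pi$, (5) gives $|M^\top u|\ge u^\top Mu\ge\lambda/2$. So the Gaussian vector $\Pi Mg$ has covariance at least $\lambda^2/4$ times the identity on this $j$-dimensional space. Put $r=\lambda\sqrt j/28$. Multiplying the maximal density by the volume shows that $\Pi Mg$ lies in any given ball of radius $2r$ with probability at most $4^{-j}$.

Since $\lambda\ge1/(nb)$, the choice $\ell=\lceil Cb\rceil$ gives $|\eta|\le r$ with probability at least $1/2$. Therefore

$$N(2\ell\,\Pi K',rB)\ge4^j/2\ge2^j.$$

Define $\epsilon$ by $2\ell\epsilon\sqrt{2k/\lambda}=r$. Then $\epsilon<1$, and

$$j\epsilon=\frac{(j\lambda)^{3/2}}{56\,\ell\sqrt{2k}}\ge\frac{ck}{b^{5/2}}.\tag{12}$$

In particular, $\ln(2/(\gamma\epsilon))\le Cb$. By (11), a $\gamma\epsilon$-net of $\mathcal F$ in $L_2(\mu)$ yields an $r$-net of $2\ell\,\Pi K'$. Hence (F7) gives

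$$j\le Cb\,\mathrm{fat}_n(c\gamma\epsilon)\le Cb\,d^*/\epsilon.$$

Together with (12), this proves the step.

To finish, compute $\widehat k$ with $k\le\widehat k\le k+1$ and return $\widehat d(\gamma)=4+12b\widehat k$. Since $w(K')\le n/\gamma$, Lemma 5(c) with $t=\gamma/n$ gives $\varphi(Q)\le1+3kb$. The two inequalities of the theorem now follow from Steps 1 and 3. □

### Proof of Theorem 4

We hide a random set from the oracle, as Svitkina and Fleischer (2011) do for submodular functions. Let $X$ be uniform on $\{1,\dots,2n\}$ and let $Y=1$. Let $\mathcal F$ be the convex hull of the constants $\pm1$ and the unit ball of $\ell_p^{2n}$. Its support function $h$ satisfies

$$h(\theta)\ge\max\{\|\theta\|_\infty,\ s\|\theta\|_1\},\qquad s=(2n)^{-1/p}.$$

If $m\ge1$ points are $t$-shattered, take $\theta$ with alternating signs on them and zero elsewhere. Then $mt\le h(\theta)=m^{1-1/p}$, so $\mathrm{fat}_n(t)\le t^{-p}$.

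Let $J$ contain each point independently with probability $\rho=s/(24\gamma)\le1$. Let $\mathcal F_J$ be the convex hull of $\mathcal F$ and all functions supported on $J$ and bounded by $4\gamma$. We use an oracle for $\mathcal F_J$ that gives the same answer as the oracle for $\mathcal F$ whenever that answer is correct. The answers to a query $\theta$ then differ only if

$$\sum_{i\in J}|\theta_i|>h(\theta)/(4\gamma).$$

The right side is at least six times the mean of the left side, and at least $\|\theta\|_\infty/(4\gamma)$. By Chernoff's bound, the event has probability at most $2^{-1/(4\gamma)}$.

Run the algorithm on both classes with the same data and random bits. The run on $\mathcal F$ is independent of $J$, so by the union bound the outputs agree with probability at least $0.9$.

Let $J'$ be the set of points of $J$ that do not occur in the sample. The function $f=\gamma-2\gamma I_{J'}$ is the average of $2\gamma$ and $-4\gamma I_{J'}$, so it belongs to $\mathcal F_J$. It has $\widehat L_n^\gamma(f)=0$ and $L(f)=|J'|/(2n)$. By validity, the output on $\mathcal F_J$ is at least $L(f)$ with probability at least $0.9$.

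At least $n$ points are absent from the sample, and $n\rho\ge1/(48\gamma)\ge1$. Hence $|J'|\ge\lfloor n\rho\rfloor\ge n\rho/2$ with probability at least $1/2$. All three events occur with probability at least $0.3$. The output on $\mathcal F$ is then at least $\rho/4\ge n^{-1/p}/(192\gamma)$. □
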